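# The Sparsest Complete Lattices for Robot Motion Planning in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice sample sets for motion planning are usually certified by showing that balls of radius δ, the clearance, around the samples cover space. This criterion singles out the lattice $A_d^*$. We ask which lattice is sparsest when the planning guarantee itself is required and covering is not. We answer this exactly in dimensions 2 and 3, for arbitrary finite connection radius and every stretch parameter $\varepsilon\ge9$. In the plane, the optimum is the hexagonal lattice whose δ-discs just touch. In space, the unique optimum is the face-centered cubic lattice, rather than $A_3^*$, with $\frac{2\pi}{3}(15/22)^{3/2}\approx1.179$ samples per δ-ball. We also determine the exact clearance at which $A_d^*$ (in every dimension), $D_4$, $E_6^*$, $E_7^*$ and $E_8$ are guaranteed to find a path. The last four need fewer samples than $A_d^*$.

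## I. Introduction

A sampling-based planner searches a graph whose vertices are sampled configurations. With deterministic samples it can offer a finite guarantee, called $(\delta,\varepsilon)$-completeness by Tsao et al. [1]: if a path of clearance δ exists, the graph contains a path at most $1+\varepsilon$ times as long. A failed search then proves that no δ-clear path exists.

The constructions in [1], [2] and [3] all obtain this guarantee from a cover of space by balls of radius at most δ. Panasoff and Solovey [3] therefore propose $A_d^*$, the thinnest lattice cover for $d\le5$ [4]. They note that their sufficient conditions may not be necessary. Indeed, for $d=3$ the cover has 1.46 samples per δ-ball, whereas the lower bound of [1] for arbitrary sets is about 0.2. This leaves a basic question: *is the best lattice for covering also the best lattice for planning?*

Arrangements of balls with uncovered holes have been studied for other purposes. Bleicher [5] found the thinnest three-dimensional lattice arrangement whose holes are bounded, with density about 1.110. For random balls, escape through the holes is analyzed along Voronoi edges [6], an idea we borrow, and its threshold in high dimension is studied in [7]. Bounded holes do not suffice for planning, because the samples on different sides of a hole must also see each other.

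**Contribution.** We find the sparsest complete lattices for $d=2,3$ and prove that they are unique (Theorem 3). The main tool is a necessary condition obtained by sliding a point obstacle along a row of samples. We also show that every lattice remains complete somewhat below its covering radius, and compute the exact threshold for several classical lattices (Theorems 1 and 2). Table I collects the resulting densities.

*Table I. Samples per δ-ball. The last two columns are new. Starred entries are proved optimal among all lattices.*

| $d$ | $A_d^*$ as a δ-cover | Best known lattice cover [8] | $A_d^*$ at its threshold | Other lattice at its threshold |
|---|---|---|---|---|
| 2 | 1.209 | 1.209 | 0.907★ | |
| 3 | 1.464 | 1.464 | 1.250 | 1.179★ (FCC) |
| 4 | 1.766 | 1.766 | 1.593 | 1.388 ($D_4$) |
| 5 | 2.124 | 2.124 | 1.976 | |
| 6 | 2.551 | 2.465 | 2.417 | 2.043 ($E_6^*$) |
| 7 | 3.060 | 2.900 | 2.934 | 2.441 ($E_7^*$) |
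| 8 | 3.666 | 3.142 | 3.545 | 2.379 ($E_8$) |

**Organization.** Section II defines the problem. Section III gives necessary conditions for completeness, and Section IV constructs complete lattices with holes. Section V proves optimality. Section VI discusses limitations and open questions.

## II. Preliminaries

A problem consists of a free space $\mathcal C_f\subseteq\mathbb R^d$, $d\ge2$, a start $q_s$ and a goal $q_g$. Write $B_\delta(p)$ for the closed ball of radius δ about $p$, and $\pi^\delta$ for the union of these balls along a path π. The path is *δ-clear* if $\pi^\delta\subseteq\mathcal C_f$.

### A. Roadmaps and completeness

The samples form a full-rank lattice Λ, with minimum distance λ, covering radius $f_\Lambda$ and covolume $\operatorname{vol}\Lambda$. For a finite radius $r$, the *roadmap* has vertex set $(\Lambda\cup\{q_s,q_g\})\cap\mathcal C_f$. Two vertices are adjacent if the segment between them lies in $\mathcal C_f$ and has length at most $r$.

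**Definition 1** ([1], [3]). The pair $(\Lambda,r)$ is *δ-complete* if the roadmap connects $q_s$ to $q_g$ in every problem that has a δ-clear solution. It is *$(\delta,\varepsilon)$-complete* if, moreover, their roadmap distance is at most $1+\varepsilon$ times the length of every δ-clear solution.

We call Λ δ-complete if $(\Lambda,r)$ is δ-complete for some finite $r$. The *threshold* $\kappa(\Lambda)$ is the infimum of such δ. Translating the samples does not affect these notions.

### B. Problem definition

**Problem 1.** Find a δ-complete lattice of minimum density $\theta=\operatorname{vol}(B_\delta)/\operatorname{vol}\Lambda$.

The density determines the number of samples in a large region. The leading term of the local sample complexity in [3] is $\theta\,(r/\delta)^d$.

### C. Basic tools

**Lemma 1.**

1. Let the points $p_i$ lie in a ball of radius δ, and let the weights $\alpha_i\ge0$ sum to 1. Then
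$$\sum_{i<j}\alpha_i\alpha_j|p_i-p_j|^2\le\delta^2.\tag{1}$$
Also, each point of their convex hull is within δ of some $p_i$.
2. If $u\in B_\delta(p)$, $v\in B_\delta(q)$ and $|u-v|\ge2|p-q|$, then $\overline{uv}\subseteq B_\delta(p)\cup B_\delta(q)$.
3. If $u\in B_\delta(p)$ and $|s-p|\le\sqrt2\,\delta$, then $\overline{su}\subseteq B_\delta(s)\cup B_\delta(p)$.

*Proof.* The left side of (1) equals $\sum\alpha_i|p_i-x|^2$ at $x=\sum\alpha_ip_i$, and this $x$ minimizes that sum. Both claims of part 1 follow.

For part 2, put $a=u-p$ and $b=v-q$, so that $|a-b|\ge|p-q|$. For $z=(1-\tau)u+\tau v$ with $0\le\tau\le1$,
$$(1-\tau)|z-p|^2+\tau|z-q|^2=(1-\tau)|a|^2+\tau|b|^2-\tau(1-\tau)\big(|a-b|^2-|p-q|^2\big)\le\delta^2.$$

For part 3, let $z=(1-\tau)s+\tau u$ lie outside $B_\delta(s)$. Then $\tau|s-u|^2>\delta^2$, so
$$|z-p|^2=(1-\tau)\big(|s-p|^2-\tau|s-u|^2\big)+\tau|u-p|^2\le\delta^2.\qquad∎$$

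For lattices, completeness always comes with bounded stretch.

**Lemma 2.** Let $(\Lambda,r)$ be δ-complete with $r\ge2\delta$. Suppose every lattice vector of length at most $2\delta+\lambda/2$ has length at most $r$. Then $(\Lambda,r)$ is $(\delta,\varepsilon)$-complete with $1+\varepsilon=r\left(\frac4\lambda+\frac3{2\delta}\right)$.

*Proof.* Let π be a δ-clear solution of length $L$. We may shrink $\mathcal C_f$ to $\pi^\delta$. If $L\le2\delta$, then $q_s$ and $q_g$ are adjacent.

Otherwise cut π into $n\le2L/\lambda+1$ pieces of length at most $\lambda/2$. By Lemma 1(2), the samples within δ of one piece form a clique. A roadmap solution with the fewest edges uses at most two vertices of each clique. Its length is therefore at most $r(2n+1)\le r(4L/\lambda+3)$. The claim follows since $L>2\delta$. ∎

## III. Necessary conditions

Call an inscribed $d$-polytope *empty* if its vertices are samples and no sample lies strictly inside its circumsphere. Delaunay cells are examples.

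**Lemma 3.** Let Λ be δ-complete.

1. There is no unbounded sequence of empty polytopes in which consecutive ones share a facet of circumradius greater than δ.
2. Let $y$ be a point on a line ℓ. Every path joining the two components of $\ell\setminus\{y\}$ comes within δ of $y$ or of a sample off ℓ.

*Proof.* In part 1, join consecutive circumcenters by segments. Each point of such a segment is the center of an empty sphere through the vertices of the shared facet. Its distance from Λ thus exceeds δ. Choose a subpath π whose endpoints are more than $r$ apart. With $\mathcal C_f=\pi^\delta$, the roadmap has no edges.

If π violates part 2, again take $\mathcal C_f=\pi^\delta$. All roadmap vertices lie on ℓ, and no edge contains $y$. So the endpoints of π are disconnected. ∎

In three dimensions, part 2 forces a ring of samples around every point of the line.

**Lemma 4 (Ring condition).** Let $\Lambda\subset\mathbb R^3$ be δ-complete. Let ℓ be a line such that all samples off ℓ are farther than δ from it, and let $P$ be a half-plane bounded by ℓ. For every $y\in\ell$ there are samples $p,q$ off ℓ such that $\overline{pq}$ meets $P$ and $y,p,q$ lie in a ball of radius δ.

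*Proof.* Let $S=\partial B_\delta(y)$, with poles $S\cap\ell$. The caps $S\cap B_\delta(p)$, for samples $p$ off ℓ, avoid the poles. Suppose the conclusion fails. Then no sample with a nonempty cap lies on $P$, and $\overline{pq}$ misses $P$ whenever the caps of $p$ and $q$ intersect.

Give each such sample $p$ its angle about ℓ in $(0,2\pi)$, measured from $P$. Extend this angle continuously over the convex set $B_\delta(p)$. Two intersecting balls have a star-shaped union that misses ℓ and contains $\overline{pq}$. Hence the extensions agree wherever two caps meet, and the angle has a continuous branch on the union of the caps.

Eilenberg's criterion [9] states that a compact subset of $\mathbb C\setminus\{0\}$ on which the argument has a continuous branch does not separate $0$ from ∞. By stereographic projection, some path on $S$ joins the poles and avoids all caps. Dilating this path slightly about $y$ contradicts Lemma 3(2). ∎

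## IV. Complete lattices with holes

### A. Crossing a pocket

A *crossing* of an open set $H$ is a path that starts and ends on $\partial H$ and otherwise runs inside $H$.

**Lemma 5.** Let $r\ge2\delta$. Suppose every point farther than δ from Λ lies in one of a family of disjoint open sets, called *pockets*, each of diameter at most $\sqrt2\,\delta$. Suppose each pocket $H$ has a set of samples $V_H$ such that:

- every point of $\partial H$ is within δ of $V_H$, and $\operatorname{diam}(H\cup V_H)\le r$;
- (∗) for every crossing γ from $p$ to $q$, and all distinct $u\in V_H\cap B_\delta(p)$ and $v\in V_H\cap B_\delta(q)$, we have $\overline{uv}\subseteq\gamma^\delta$.

Then $(\Lambda,r)$ is δ-complete.

*Proof.* Let π be a δ-clear solution, and let $I$ be the closed set of times at which π is in no pocket. If $I$ is empty, then $|q_s-q_g|\le2\delta$ and the endpoints are adjacent.

For $\tau\in I$, the samples in $B_\delta(\pi(\tau))$ form a nonempty clique. Label τ by the roadmap component of this clique. There are finitely many labels, and each label class is closed. If two labels occur, take a closest pair of times with different labels. Between them π is a crossing of one pocket. By (∗) the two cliques intersect or are joined by an edge, a contradiction.

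So all these cliques lie in one component. If $q_s$ is in no pocket, it is adjacent to the first clique. Otherwise Lemma 1(3), applied at the first exit point, joins it to a member of that clique. The same holds for $q_g$. ∎

### B. From Delaunay cells to thresholds

Consider a Delaunay cell $D$ of circumradius $R$. Place its circumcenter at the origin. Suppose the origin is interior to $D$ and all facet hyperplanes are at distance $\iota$ from it. Every facet then has squared circumradius $R^2-\iota^2$. Let $H_D$ be the set of points of $D$ farther than δ from all its vertices.

**Lemma 6.** If $\delta^2\ge R^2-\iota^2$, then $H_D$ is open and lies in the open ball of radius $\iota$. Property (∗) holds for two vertices $u,v$ of $D$ in either of these cases:

(a) $|u-v|\ge2\operatorname{diam}H_D$, which is true if $|u-v|^2\ge16\iota^2$;

(b) $D=-D$ and $|u-v|^2\ge8\iota^2$.

*Proof.* Let $h(x)$ be the maximum of $\langle x,v\rangle$ over the vertices $v$. For $x\in D$ we have $h(x)\ge|x|^2$ and $h(x)\ge\iota|x|$. The squared distance from $x$ to its nearest vertex is
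$$R^2-2h(x)+|x|^2\le R^2-h(x).$$
On $H_D$ this gives $h(x)<\iota^2$ and $|x|<\iota$. In particular $H_D$ is open, and each point of $\partial H_D$ is at distance exactly δ from its nearest vertex.

Case (a) is Lemma 1(2). In case (b), the midpoint $m$ of $\overline{uv}$ satisfies
$$|p-m|^2=\delta^2+\langle p,u-v\rangle-\tfrac14|u-v|^2\le\delta^2+2h(p)-2\iota^2\le\delta^2.$$
So $\overline{um}\subseteq B_\delta(p)$, and likewise $\overline{mv}\subseteq B_\delta(q)$. ∎

Table II lists the classical Delaunay cells that we need [4, Ch. 21], [10].

*Table II. Delaunay cells, in the standard scalings.*

| Λ | $\operatorname{vol}\Lambda$ | $\lambda^2$ | Cell | $R^2$ | $\iota^2$ | Case |
|---|---|---|---|---|---|---|
| $A_d^*$ | $(d+1)^{-1/2}$ | $\frac d{d+1}$ | simplex | $\frac{d(d+2)}{12(d+1)}$ | $\frac1{2(d+1)^2}$ | (a) |
| $D_4$ | 2 | 2 | regular cross-polytope | 1 | 1/4 | (b) |
| $E_6^*$ | $3^{-1/2}$ | 4/3 | hull of three concentric, mutually orthogonal equilateral triangles | 2/3 | 1/18 | (a) |
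| $E_7^*$ | $2^{-1/2}$ | 3/2 | hull of a centered regular simplex and its negative | 7/8 | 1/8 | (b) |
| $E_8$ | 1 | 2 | regular cross-polytope | 1 | 1/8 | (b) |
| | | | regular simplex | 8/9 | 1/72 | (a) |

For example, the cells of $A_d^*$ are congruent to $\{x_0\ge\dots\ge x_d\ge x_0-1,\ \sum x_i=0\}$. At the circumcenter each of the $d+1$ inequalities has slack $1/(d+1)$, which gives the stated $\iota$.

**Theorem 1 (Thresholds).** Every lattice of dimension $d\ge2$ satisfies $\kappa(\Lambda)<f_\Lambda$. Moreover,
$$\kappa(A_d^*)^2=\Big(1-\frac6{d(d+1)(d+2)}\Big)f_{A_d^*}^2,$$
$$\kappa(D_4)^2=\tfrac34,\qquad\kappa(E_6^*)^2=\tfrac{11}{18},\qquad\kappa(E_7^*)^2=\tfrac34,\qquad\kappa(E_8)^2=\tfrac78.$$
Each listed lattice is δ-complete at $\delta=\kappa$. For $A_d^*$ the radius $r=2\delta$ suffices.

*Proof.* The points at distance $f_\Lambda$ from Λ are Voronoi vertices, so they are finite in number modulo Λ. As δ increases to $f_\Lambda$, the components of the uncovered set shrink uniformly to these points. Eventually their diameters are below $\min(\lambda/2,\delta)$. Take them as pockets, and let $V_H$ be the samples within δ of $\overline H$. Lemmas 1(2) and 5, with $r=4\delta$, prove the first claim.

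For each lattice in Table II, $R^2-\iota^2$ is the same for all cells and equals the claimed $\kappa^2$. Lemma 3(1) excludes every smaller δ.

At $\delta^2=R^2-\iota^2$, use the pockets $H_D$, each with the vertices of its cell. The table gives $2\iota^2\le\delta^2$, so their diameters are small enough. It also gives the indicated case of Lemma 6, except for $A_2^*$. There the pocket lies in the medial triangle, of diameter $\lambda/2$, so case (a) still applies. Lemma 5 yields completeness with $r=\max(2\delta,\max_D\operatorname{diam}D)$. Every edge of a simplex lies in a facet, so for $A_d^*$ this radius is $2\delta$. ∎

### C. The face-centered cubic lattice

Up to translation, FCC consists of the integer points with odd coordinate sum. Its covolume is 2. Its holes are bounded once $\delta^2\ge2/3$, but Theorem 3 will show that completeness needs the larger value below.

**Theorem 2.** FCC is δ-complete with $\delta^2=15/22$ and $r=2$.

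*Proof.* The cells are regular tetrahedra, with $(R^2,\iota^2)=(3/4,1/12)$, and regular octahedra, with $(R^2,\iota^2)=(1,1/3)$. Both satisfy $R^2-\iota^2=2/3<\delta^2$ and $2\iota^2<\delta^2$. Lemma 6 gives (∗) for the tetrahedra and for opposite vertices of an octahedron. By Lemma 5, it remains to treat $u=e_1$ and $v=e_2$ in the octahedron $\|x\|_1\le1$.

Let γ be a crossing from $p$ to $q$ as in (∗). Since $u$ and $v$ are nearest vertices to $p$ and $q$ respectively, $p_1\ge|p_2|$ and $q_2\ge q_1$. Also $\|q\|_1<1$, because the faces are covered by balls of radius $\sqrt{2/3}<\delta$ about the vertices.

By symmetry it suffices to show that $y=(1-\tau)e_1+\tau e_2$ lies in $\gamma^\delta$ for $0<\tau\le1/2$. We have
$$|p-y|^2=\delta^2+2\tau\big(p_1-p_2-(1-\tau)\big),$$
so we may assume $p_1-p_2>1-\tau$. Define
$$\phi(x)=\frac{x_1-x_2+\tau(x_1+x_2)}{1-\tau}+|x_3|.$$
Then $\phi(p)>1$, while $\phi(q)\le|q_1+q_2|+|q_3|<1$. So γ contains a point $x$ of the pocket with $\phi(x)=1$. By reflection, assume $x_3\ge0$. Then $x$ lies in the triangle with vertices $y,-e_2,e_3$.

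This triangle fits in a ball of radius δ. For $\tau=0$ use the center $(1,-1,1)/3$. For $\tau=1/2$ use $(4,-5,5)/22$, whose squared distance to each vertex is $330/484=15/22$. For other τ, interpolate the centers linearly.

By Lemma 1(1), $x$ is within δ of a vertex of the triangle. Since $x$ is in the pocket, that vertex is $y$. ∎

**Discussion.** Every δ-cover, lattice or not, has density above 1.20, 1.43 and 1.65 in dimensions 2, 3 and 4, respectively [11]. In these dimensions, the lattices above are sparser than any sample set certified by covering.

## V. Optimal lattices

**Theorem 3 (Optimality).** Let $\Lambda\subset\mathbb R^d$ be a lattice that is δ-complete for some finite connection radius.

1. If $d=2$, then $\theta\ge\pi/\sqrt{12}$. Equality holds only for the hexagonal lattice with $\lambda=2\delta$.
2. If $d=3$, then $\theta\ge\frac{2\pi}3(15/22)^{3/2}$. Equality holds only for FCC with $\lambda=\sqrt{44/15}\,\delta$.

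These two lattices are $(\delta,9)$-complete, with $r=2\delta$ and $r=\sqrt{88/15}\,\delta$, respectively. Hence, up to isometry, they are the unique sparsest $(\delta,\varepsilon)$-complete lattices for every $\varepsilon\ge9$.

The two lattices are δ-complete by Theorems 1 and 2. Lemma 2 applies to both and gives $1+\varepsilon=7$ and $1+\varepsilon<9.3$. It remains to prove the lower bounds and uniqueness. We scale so that $\delta=1$.

### A. The plane

*Proof of part 1.* Lemma 3(1) gives $\lambda\le2$. Split Λ into rows parallel to a shortest vector, with spacing $h$. Assume $\operatorname{vol}\Lambda=\lambda h\ge2\sqrt3$, so that $h\ge\sqrt3$.

On the line ℓ of one row, choose $y$ at distance $\sqrt{h^2+\lambda^2/4}$ from the samples of the next row. If this distance exceeds 2, take a semicircle of radius slightly above 1 about $y$, on the side of that row. It violates Lemma 3(2). Hence
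$$\lambda^2h^2\le\lambda^2(4-\lambda^2/4)\le12.$$
Equality requires $\lambda=2$ and $h=\sqrt3$. Minimum distance 2 then forces the hexagonal lattice. ∎

### B. Three dimensions

We use the matrix form of the arithmetic–geometric mean inequality. For positive definite $3\times3$ matrices $N$ and $Q$,
$$\operatorname{tr}(NQ)\le3c\quad\Longrightarrow\quad\det Q\le c^3/\det N.\tag{2}$$
Bounding the determinant of a Gram matrix through circumradius constraints is standard for lattice coverings [8].

*Proof of part 2.* Assume that
$$(\operatorname{vol}\Lambda)^2\ge4(22/15)^3=12.619\ldots\tag{3}$$
We show that Λ is the stated copy of FCC.

**Step 1: An octahedron with three small faces.** Every three-dimensional lattice has generators $b_0,\dots,b_3$ with $\sum b_i=0$ and $\langle b_i,b_j\rangle\le0$ for $i\ne j$. Starting at any sample and adding the $b_i$ in any order traces the vertices of an empty tetrahedron [12].

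Swapping consecutive steps $b_i,b_j$ produces a second tetrahedron. The two share a triangle with sides $b_i+b_j,b_k,b_l$, where $\{i,j,k,l\}=\{0,1,2,3\}$. Call the pair $ij$ *closed* if this triangle has circumradius at most 1.

The closed pairs form a connected graph on $\{0,1,2,3\}$. Otherwise, split the indices into nonempty sets $I,J$ with no closed pair between them. Swaps of non-closed pairs turn an order $(I,J)$ into $(J,I)$, which translates the tetrahedron by $\sum_{j\in J}b_j\ne0$. Repeating this contradicts Lemma 3(1).

So the graph contains a spanning star or a spanning path. Suppose $01,02,03$ are closed. For $1\le i<j\le3$, apply (1) to $-b_i,0,b_j$ with weights $\frac25,\frac15,\frac25$. Summing gives
$$12\sum_{i=1}^3|b_i|^2+8\sum_{1\le i<j\le3}\langle b_i,b_j\rangle\le75.$$
The coefficient matrix has eigenvalues $8,8,20$. By (2), $(\operatorname{vol}\Lambda)^2\le25^3/1280<12.3$, contradicting (3).

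After relabeling, therefore, $02,21,13$ are closed. Put
$$u=\tfrac12(b_0-b_1),\qquad v=\tfrac12(b_2-b_3),\qquad w=\tfrac12(b_0+b_1).$$
After a translation, the samples are the points $n_1u+n_2v+n_3w$ with integer coefficients of odd sum. By (3), the Gram determinant $G$ of $u,v,w$ satisfies
$$G=(\operatorname{vol}\Lambda)^2/4\ge(22/15)^3=3.154\ldots\tag{4}$$
The inequalities $\langle b_0,b_1\rangle\le0$ and $\langle b_2,b_3\rangle\le0$ give $|w|\le\min(|u|,|v|)$.

The triangles of the pairs $02,03,12,13$ are congruent to the four faces with vertices $(\pm u,\pm v,w)$. Three of these faces have circumradius at most 1. In particular, all the vectors $u\pm v$, $u\pm w$, $v\pm w$ have length at most 2.

These properties survive sign changes of $u,v,w$. For any choice of signs, write $t=u-v$, $m=(u+v)/2$ and $T=|t|^2$. The basis $t,m,w$ also has Gram determinant $G$.

**Step 2: $|w|>1$.** For this step, choose signs so that the three small faces are $(-u,-v,w)$, $(u,-v,w)$ and $(-u,v,w)$. Apply (1) to the first with weights $\frac25,\frac25,\frac15$. Apply it to the other two with weights $\frac5{14},\frac5{14},\frac27$, and average those two results. This gives
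$$\tfrac15T+\tfrac4{25}|m+w|^2\le1,\qquad\tfrac57|m|^2+\tfrac{10}{49}\big(|w|^2+\tfrac14T\big)\le1.$$
Suppose also that $|w|^2\le1$. Adding the three inequalities with multipliers $1$, $1.47$ and $0.53$ gives
$$0.275\,T+1.21|m|^2+0.32\langle m,w\rangle+0.99|w|^2\le3.$$
The coefficient matrix has determinant $0.275\,(1.21\cdot0.99-0.16^2)>0.322$. By (2), $G<3.11$, contradicting (4).

From now on, choose signs so that $\langle u,v\rangle\ge0$ and $\langle m,w\rangle\ge0$.

**Step 3: A sliding obstacle.** Let ℓ be the line through $u$ and $v$. We claim:

> (†) For every $y\in\ell$ there are $k\in\mathbb Z$ and $p\in\{-u,-v\}$ such that $y+kt$, $p$ and $w$ lie in a unit ball.

Each face has sides of length at most 2, so twice its area is at most $2\sqrt3<\operatorname{vol}\Lambda$. Consecutive lattice planes parallel to any face are therefore more than 1 apart. Hence a lattice vector of length at most 2 has $|n_1|+|n_2|+|n_3|\le2$. Step 2 excludes $\pm2u,\pm2v,\pm2w$. The only nonzero possibilities are $\pm u\pm v$, $\pm u\pm w$ and $\pm v\pm w$.

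Project along $t$, using the coordinates
$$(i,j)=\tfrac12\,(n_1+n_2+n_3-1,\ \ n_1+n_2-n_3-1).$$
They index two of the families of planes just considered, and ℓ maps to $(0,0)$. Consequently:

- samples off ℓ are farther than 1 from ℓ;
- samples within distance 2 of ℓ map into $\{-1,0,1\}^2$;
- lattice vectors of length at most 2 map to $0$, $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$.

Apply Lemma 4 to the half-plane that projects to the ray through $(-\frac12,-1)$. The only permitted segment meeting this ray joins $(-1,-1)$ to $(0,-1)$. The first of these is the row through $-u$ and $-v$, and the second is the row through $w$. The two samples given by the lemma thus differ by $w+u$ or $w+v$. Translating by a multiple of $t$ proves (†).

**Step 4: The resulting inequality.** Let a prime denote orthogonal projection onto $t^\perp$. Write
$$m=m'+\mu t,\qquad w=w'+\omega t,\qquad M=|m'|^2,\qquad W=|w'|^2,\qquad\sigma=\mu+\omega.$$
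A point of ℓ has the form $y=m'+zt$, and the two choices of $p$ are $-m'+(-\mu\pm\frac12)t$.

Suppose $y,p,w$ lie in a unit ball. Apply (1) with weights $\frac8{22},\frac9{22},\frac5{22}$, which are the barycentric coordinates of the critical center in Theorem 2:
$$72|y-p|^2+45|p-w|^2+40|y-w|^2\le484.$$
Separating the components along and across $t$ turns this into
$$112(z-z_\pm)^2+\tfrac{495}7\big(\sigma\mp\tfrac12\big)^2\le K,\qquad K:=\frac{484-373M-85W-10\langle m',w'\rangle}{T},\tag{5}$$
where $z_\pm=\big(9(-\mu\pm\frac12)+5\omega\big)/14$.

The solution sets $J_\pm$ of (5) are closed intervals, possibly empty, with centers satisfying $z_+-z_-=9/14$. By (†), their integer translates cover $\mathbb R$.

Either $J_+$ meets $J_-$, or one of them has length at least 1. To see this, suppose both are shorter than 1. Then both are nonempty, and neither lies in an integer translate of the other. So their half-lengths differ by less than $5/14$. It follows that $J_+-1$ ends before $J_-$ ends, and that $J_-+1$ begins after $J_+$ begins. Any gap between $J_-$ and $J_+$ would be uncovered.

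If the intervals meet, averaging the two inequalities (5) at a common point gives
$$K\ge112\big(\tfrac9{28}\big)^2+\tfrac{495}{28}=\tfrac{117}4.$$
If one has length at least 1, then
$$K\ge28+70\big(|\sigma|-\tfrac12\big)^2\ge\tfrac{117}4-6\sigma^2,$$
because the minimum of $70(s-\frac12)^2+6s^2$ is $105/76>5/4$.

Finally, $\langle m,w\rangle\ge0$ means $\langle m',w'\rangle\ge-T\mu\omega$. In both cases we obtain
$$373M+85W+T\Big(\tfrac{117}4-10\mu\omega-6(\mu+\omega)^2\Big)\le484.\tag{6}$$

**Step 5: The determinant.** The conditions $|w|\le\min(|u|,|v|)$ and $\langle u,v\rangle\ge0$ read
$$M-W+T\big((\tfrac12-|\mu|)^2-\omega^2\big)\ge0,\qquad M-T\big(\tfrac14-\mu^2\big)\ge0.\tag{7}$$
We also have $|\mu|<1/4$, since Steps 1 and 2 give
$$|m|^2\le1<\min(|u|^2,|v|^2)=|m|^2+T\big(\tfrac14-|\mu|\big).$$

Subtract from (6) the two left sides of (7), with multipliers $a,b\ge0$. The result is
$$(373-a-b)M+(85+a)W+cT\le484,$$
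where
$$c=\tfrac{117+b-a}4+a|\mu|-(a+b+6)\mu^2+(a-6)\omega^2-22\mu\omega.$$
Whenever these three coefficients are positive, the arithmetic–geometric mean inequality gives
$$G=T\big(MW-\langle m',w'\rangle^2\big)\le TMW\le\frac{(484/3)^3}{(373-a-b)(85+a)\,c}.\tag{8}$$
The right side equals $(22/15)^3$ when its denominator is $110^3$.

*Case $\frac1{10}\le|\mu|<\frac14$.* Take $(a,b)=(60,104)$. Then $c\ge40.25+60|\mu|-173\mu^2$. This concave function of $|\mu|$ exceeds 44 at both endpoints. The denominator in (8) therefore exceeds $209\cdot145\cdot44>110^3$, contradicting (4).

*Case $|\mu|\le\frac1{10}$.* Take $(a,b)=(25,128)$. Then
$$c\ge55+25|\mu|-170\mu^2+8\omega^2\ge55,$$
with equality only if $\mu=\omega=0$. The denominator is at least $220\cdot110\cdot55=110^3$, so (4) forces equality throughout. Thus $t,m,w$ are orthogonal and $220M=110W=55T=484/3$.

Equivalently, $u,v,w$ are orthogonal, each of squared length $22/15$. So Λ is FCC with $\lambda^2=44/15$. ∎

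**Discussion.** The body-centered cubic lattice $A_3^*$ has the better covering radius. However, its holes connect up as soon as δ drops about 5% below that radius. FCC remains complete about 17% below its own covering radius, which reverses the ranking. Its threshold is set by visibility: below it, a δ-clear path can pass around a single point obstacle that cuts a row of samples, while staying away from every other row.

## VI. Limitations and future work

**Running time.** The results concern the number of samples, and no experiments were performed. The implicit search of [3] applies to all these lattices, since their neighbor sets are translation invariant. Fewer samples need not mean fewer neighbors, however. FCC in Theorem 2 has 18 neighbors per sample, whereas $A_3^*$ has 14.

**Smaller stretch.** The lower bounds of Theorem 3 hold for every ε, but we prove that they are attained only for $\varepsilon\ge9$. This includes the value $\varepsilon=10$ used in the experiments of [3]. Lemma 2 is crude, and the true range may be wider.

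**Other dimensions and point sets.** For $d=4,6,7,8$ we show that $A_d^*$ is suboptimal, without identifying the optimum. The lattices $D_4$ and $E_8$ are natural candidates. We also leave open whether a non-lattice set can beat the bounds of Theorem 3.
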